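# Peaks Under Noise: Comparing Coincident and Anytime Peak Pricing with Imperfect Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand charge bills a consumer either for their own largest load (*anytime peak pricing*, AP) or for their load when the grid peaks (*coincident peak pricing*, CP). Shah and Marden proved that the equilibrium peak under CP is at most that under AP when the baseline load is known exactly, and that this can fail when it is random. We extend their comparison to bounded random baseline loads, for pure equilibria of their model with positive time-of-use rates. If these rates are uniform and the forecast errors have a Schur-concave density, as i.i.d. log-concave errors do, then the peak under CP is stochastically no larger than under AP, however large the errors are. For all admissible rates and all distributions, the worst-case peak under CP exceeds that under AP by at most the width of the forecast band. With $T$ periods, this is tight up to a factor $1-1/T$. We also find the exact worst case of CP for each band when the spread of the rates is positive and below $1/\lfloor T^2/4\rfloor$ times the demand rate, a threshold that is sharp for $T\ge5$. Finally, we answer a question of Shah and Marden by showing that progressive demand charges can produce larger peaks than CP.

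## I. Introduction

A power grid must be built for its largest load, so providers use demand charges to steer flexible consumption away from the peak. Under *anytime peak pricing* (AP), the charge is based on the consumer's own maximum, and the consumer responds with a flat schedule. Under *coincident peak pricing* (CP), it is based on consumption in the period of largest total load. Consumers must then predict that period, and their own decisions help determine it.

Shah and Marden [1] compared the two mechanisms in a game with flexible users and an inflexible baseline load. Their main theorem [1, Thm. 2] says that CP never has a larger equilibrium peak than AP if the baseline is deterministic, while either mechanism can be better if it is random. Real forecasts always contain errors, so one needs to know which errors reverse the comparison, and by how much.

Our main result, Theorem 2, addresses both questions for pure equilibria and positive time-of-use rates. First, perfect information is not needed. With uniform rates, CP is at least as good as AP whenever the errors have a Schur-concave density. This holds for errors of any size and at every quantile of the peak. Second, if each period's baseline is confined to an interval of width $w$, then CP loses at most $w$ to AP, for every distribution and all admissible rates. The case $w=0$ is the inequality of [1]. Third, with uniform rates, the *expected* peak under CP is never larger than under AP.

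Theorem 3 then compares CP with the best possible schedule. If the spread of the time-of-use rates is below $1/\lfloor T^2/4\rfloor$ times the demand rate, CP is within $w$ of optimal, and for positive spread we compute its worst case exactly. At or above this threshold, which the model permits when $T\ge5$, a fixed loss can persist in large populations as $w\to0$. Proposition 4 treats the progressive mechanism proposed in [1].

The closest earlier work is [1], whose formulas for random baselines assume that users cannot change the probability that a period is the peak. We make no such assumption. Incentives under coincident charges were studied in [2], [3], and the scheduling problem of a single consumer in [4]. Chen, Sethuraman, and Xu [5] solve a two-period game with known baselines and shifting costs, and Zhang et al. [6] study learning dynamics on ERCOT data. We know of no earlier comparison of the two equilibrium peaks for general distributions. Our probabilistic tools come from the theory of majorization [7], [8]. Schur-concave noise has also been used in a different game by Kleinberg, Sinanaj, and Tardos [9]. The main new step here is to derive a majorization inequality from the equilibrium conditions.

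Section II recalls the model, Section III states the results, and Section IV concludes. **The proofs are in the Appendix.**

## II. Electricity Market Model

We use the model of [1], with $T\ge2$ periods.

***Flexible users:*** Player $i\in[N]$ requires $r_i>0$ units and chooses an action in
$$\mathcal A_i=\Big\{a_i\in\mathbb R_{\ge0}^T \;\Big|\; \sum_t a_i^t\ge r_i\Big\}.$$
We write $R=\sum_i r_i$ for the total requirement and $x=\sum_i a_i$ for the aggregate flexible load.

***Inflexible users:*** The baseline load $b\in\mathbb R^T$ has a distribution $B$ with bounded support, known to the Players. Let $u^t$ be the maximum of $b^t$ on $\operatorname{supp}(B)$, and let $\ell^t$ be any lower bound for $b^t$ there. We call $[\ell,u]$ the *forecast band* and set
$$w=\max_t\,(u^t-\ell^t),\qquad \bar u=\max_t u^t .$$
Adding one constant to all baseline loads changes no incentives, so all our examples can be made nonnegative.

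The *peak demand* is $P(a;b)=\max_t(b^t+x^t)$, and $\hat t$ is the earliest period attaining it. The two mechanisms assign the costs
$$J_i^{\rm AP}=\sum_t p^ta_i^t+p^{\rm D}\max_t a_i^t,\qquad J_i^{\rm CP}=\sum_t p^ta_i^t+p^{\rm D}a_i^{\hat t}.$$
Throughout, $p^{\rm D}>T\max_tp^t$ as in [1], and the time-of-use rates $p^t$ are positive.¹ Their *spread* is
$$\rho=\frac{\max_tp^t-\min_tp^t}{p^{\rm D}}\in[0,1/T),$$
and they are *uniform* if $\rho=0$. The game under mechanism $\rm M$ is denoted $\mathcal G^{\rm M}$.

**Definition 1.** A profile $a$ is an *$\varepsilon$-Nash equilibrium* if no Player can reduce their expected cost by more than $\varepsilon$ by deviating alone. These profiles form the set $\mathcal A^{\rm M}(\varepsilon)$. A *Nash equilibrium* is the case $\varepsilon=0$.

**Definition 2.** With $\sup\emptyset=-\infty$, the *equilibrium peak demand* is
$$\mathcal P(\mathcal G^{\rm M})=\lim_{\varepsilon\to0^+}\ \sup_{a\in\mathcal A^{\rm M}(\varepsilon)}\ \sup_{b\in\operatorname{supp}(B)}P(a;b).$$

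The innermost supremum equals $P(a;u)$. It is at least $P^*(u)$, where
$$P^*(b)=\min_aP(a;b)=\max\Big\{\max_tb^t,\ \frac{\sum_tb^t+R}{T}\Big\}.$$
Under AP, each Player's unique optimal action is $a_i^t=r_i/T$ [1, Claim 1.3]. Calling this profile $a^{\rm AP}$, we have
$$P(a^{\rm AP};b)=\max_tb^t+\frac RT,\qquad \mathcal P(\mathcal G^{\rm AP})=\bar u+\frac RT. \tag{1}$$

A vector $v$ is *majorized* by $v'$, written $v\prec v'$, if the two have equal sums and, for each $k$, the $k$ largest entries of $v$ sum to at most the $k$ largest entries of $v'$. A function $f$ is *Schur-concave* if $v\prec v'$ implies $f(v)\ge f(v')$.

**Definition 3.** The baseline has *balanced errors* if $b=\mu+\xi$, where the forecast $\mu\in\mathbb R^T$ is arbitrary and the error $\xi$ has a Schur-concave density.

Every permutation-invariant log-concave density is Schur-concave, and so is every mixture of such densities [8]. The class therefore includes i.i.d. uniform, triangular, and truncated Gaussian errors, as well as correlated ones.

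The existence proof for CP in [1, Prop. 1] treats deterministic baselines, and we do not prove existence for every $B$. Our upper bounds cover all equilibria that exist, and our lower bounds use markets in which we show that they do. For smooth balanced errors that are large, existence is guaranteed.

**Proposition 1.** *Let $\xi$ have a compactly supported, twice continuously differentiable, Schur-concave density. Fix any requirements, rates, and forecast $\mu$. For all sufficiently large $\sigma$, the game $\mathcal G^{\rm CP}$ with $b=\mu+\sigma\xi$ has a Nash equilibrium.*

¹ Zero rates are allowed in [1], but they make waste free. With zero rates, $b=(10,0)$, and $(r_1,r_2)=(2,1)$, the actions $(1,1)$ and $(0,10)$ form a CP equilibrium with peak $11>P^*(b)$. If Players must consume exactly $r_i$, our upper bounds hold for zero rates too, with the same proofs.

## III. Peak Analysis

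We first compare CP with AP, then determine the worst case of CP over a forecast band, and finally consider progressive charges.

### A. Anytime and Coincident Peak Pricing

**Theorem 2.** *Consider a market as in Section II.*

*(a) If the rates are uniform and the errors are balanced, then every Nash equilibrium $a$ of $\mathcal G^{\rm CP}$ satisfies*
$$\Pr[P(a;b)>z]\le\Pr[P(a^{\rm AP};b)>z]\quad\text{for all }z\in\mathbb R. \tag{2}$$
*Moreover, $\mathcal P(\mathcal G^{\rm CP})\le\mathcal P(\mathcal G^{\rm AP})$.*

*(b) For arbitrary rates and every distribution $B$,*
$$\mathcal P(\mathcal G^{\rm CP})\le\max\Big\{\bar u+\rho R+w,\ \frac{\sum_tu^t+R+(T-1)w}{T}\Big\}\le\mathcal P(\mathcal G^{\rm AP})+w. \tag{3}$$
*For no $N$ and $T$ does $\mathcal P(\mathcal G^{\rm CP})\le\mathcal P(\mathcal G^{\rm AP})+cw$ hold in all markets with a constant $c<1-1/T$.*

*(c) If the rates are uniform, then for every distribution $B$ and every $a\in\mathcal A^{\rm CP}(\varepsilon)$,*
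$$\mathbb E\,P(a;b)\le\mathbb E\,P(a^{\rm AP};b)+N\varepsilon/p^{\rm D}.$$

Part (a) says that a grid of any capacity $z$ is no more likely to be overloaded under CP than under AP. Part (b) reduces to [1, Thm. 2(a)] at $w=0$. It also gives the same conclusion for every distribution with
$$w\le\min\Big\{\Big(\frac1T-\rho\Big)R,\ \frac{\sum_t(\bar u-u^t)}{T-1}\Big\}.$$
Part (c) shows that, with uniform rates, the reversal found in [1] never occurs on average. Two examples illustrate the size of the gain in (a) and the role of its hypotheses.

**Example 1: Large Balanced Errors.** Let $T=2$, let the rates be uniform, and let $G=\mu^1-\mu^2\in[0,\min_ir_i]$. Take $\xi$ uniform on $\{|\xi^1|+|\xi^2|\le\sigma\}$ with $\sigma\ge G+R$, so that $\xi^1-\xi^2$ is uniform on $[-\sigma,\sigma]$. With $v_i=a_i^2-a_i^1$ and no surplus consumption,
$$\mathbb E\,a_i^{\hat t}=\frac{r_i}2-\frac{v_i\,(G-\sum_jv_j)}{2\sigma}.$$
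This is a linear Cournot game with unique equilibrium $v_i=G/(N+1)$. Hence
$$\mathcal P(\mathcal G^{\rm AP})-\mathcal P(\mathcal G^{\rm CP})=\frac{N}{N+1}\cdot\frac G2 .$$
With a perfect forecast the difference is $G/2$. CP therefore keeps a fraction $N/(N+1)$ of its advantage even as $\sigma\to\infty$.

Uniform rates are needed in (a). If $N=1$, $G=0$, and $p^1\ne p^2$, then the optimal $v_1$ is nonzero and CP is strictly worse than AP.

**Example 2: I.i.d. Errors Are Not Enough.** Let $N=1$, $r_1=1345$, and $T=349$, with uniform rates. The forecast is $0$ in period 1, $-1500$ in the next 199 periods, and $-3005$ in the last 149. The errors are i.i.d., equal to $3000$ with probability $0.01$ and to $0$ otherwise. The Appendix shows that $\mathcal P(\mathcal G^{\rm CP})>\mathcal P(\mathcal G^{\rm AP})$.

### B. The Worst Case over a Forecast Band

A provider may know the band without knowing the distribution. Let $\beta_t$ be the vector $u$ with its $t$-th entry lowered to $\ell^t$, and define
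$$F=\max_t\ \min\big\{u^t+R,\ P^*(\beta_t)+u^t-\ell^t\big\}.$$
This is the peak that results when the Players fill period $t$ as though its baseline were lowest, and it turns out to be highest.

**Theorem 3.** *Consider markets as in Section II.*

*(a) If $\rho<1/\lfloor T^2/4\rfloor$, which always holds when $T\le4$, then for every distribution $B$,*
$$\mathcal P(\mathcal G^{\rm CP})\le F\le P^*(u)+w.$$

*(b) For all requirements $r_1,\dots,r_N$, every band $[\ell,u]$, and every $\rho\in(0,1/T)$, some distribution with this band and some rates with this spread give $\mathcal P(\mathcal G^{\rm CP})\ge F$.*

*(c) Let $T\ge5$ and $1/\lfloor T^2/4\rfloor\le\rho<1/T$. There is a sequence of markets with spread $\rho$ and fixed $u$ and $R$, in which $N\to\infty$, $w\to0$, and*
$$\mathcal P(\mathcal G^{\rm CP})\ge P^*(u)+\frac{R}{T\lceil T/2\rceil}.$$

Thus $F$ is the exact worst case for every positive spread below the threshold, however $R$ is divided among the Players. At $w=0$ it equals the deterministic value $P^*(b)$ of [1, Example 1]. By (c), that value is not stable under small errors, uniformly in $N$, once the threshold is reached.

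**Example 3: How Accurate Must the Forecast Be?** Suppose $R\ge w+\sum_t(\bar u-u^t)$. Then the second term attains the maximum in each $P^*(\beta_t)$, and
$$F=\frac{\sum_tu^t+R+(T-1)w}{T}. \tag{4}$$
Fix an admissible spread with $0<\rho<1/\lfloor T^2/4\rfloor$. By (1) and Theorem 3, CP is at least as good as AP in every market with these requirements, band, and spread if and only if
$$(T-1)\,w\le\sum_t(\bar u-u^t).$$

### C. Progressive Peak Pricing

*Progressive peak pricing* (PP), introduced in [1], replaces the term $p^{\rm D}a_i^{\hat t}$ by $p^{\rm D}(a_i^{\hat t})^\delta$. Shah and Marden ask whether PP performs at least as well as CP for all distributions. It does not, although it satisfies a general guarantee relative to AP.

**Proposition 4.** *Let the rates be uniform.*

*(a) For every $\delta>1$, some market with $N=1$, $T=2$, and balanced errors has $\mathcal P(\mathcal G^{\rm PP})>\mathcal P(\mathcal G^{\rm CP})$.*

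*(b) In every fixed market, $\limsup_{\delta\to\infty}\mathcal P(\mathcal G^{\rm PP})\le\mathcal P(\mathcal G^{\rm AP})$.*

## IV. Conclusion

The advantage of coincident peak pricing extends well beyond perfect forecasts. With uniform rates, CP is no worse than AP in distribution for balanced errors of any size, and no worse in expectation for every distribution. With arbitrary admissible rates, its worst-case loss is at most the width of the forecast band.

Three questions remain open here: whether pure approximate equilibria exist for every distribution, whether (2) extends to mixed equilibria, and what the exact worst case is at or above the threshold of Theorem 3.

## Appendix

We scale costs so that $p^{\rm D}=1$ and call $a_i^{\hat t}$ the *charge* of Player $i$. We write $e_t$ for the $t$-th unit vector, $\mathbf 1$ for the all-ones vector, and $v(S)=\sum_{t\in S}v^t$.

A Player who removes load from one period may push the peak into a period where they consume more. The following reductions avoid this.

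**Claim 1.1.** *Let $\varphi(z)$ and $z-\varphi(z)$ be nondecreasing. Fix $b$ and $a_{-i}$, and suppose that changing $a_i$ to $\tilde a_i$ takes the peak period from $t$ to $t'$, possibly with $t'=t$. If $\tilde a_i^s=\varphi(a_i^s)$ for $s\in\{t,t'\}$, then $\tilde a_i^{t'}\le\varphi(a_i^t)$.*

*Proof.* The case $t'=t$ is immediate. If $t'\ne t$, then period $t$ lost strictly more load than $t'$, since ties are broken in a fixed order. Hence $a_i^t>a_i^{t'}$, and so $\varphi(a_i^{t'})\le\varphi(a_i^t)$. ∎

With $\varphi(z)=[z-\eta]_+$ for a suitable $\eta$, a Player can discard any surplus over $r_i$ without raising their charge. Under CP and PP it therefore suffices to consider deviations that consume exactly $r_i$. Also, each Player's surplus in an $\varepsilon$-Nash equilibrium is at most $\varepsilon/\min_tp^t$.

When bounding $\mathcal P(\mathcal G^{\rm CP})$ from above, we may assume that $\mathcal A^{\rm CP}(\varepsilon)\neq\emptyset$ for all $\varepsilon>0$. By compactness, there are $\varepsilon_n\to0$ and $a_{(n)}\in\mathcal A^{\rm CP}(\varepsilon_n)$ converging to a *limit profile* $a$ with
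$$\sum_ta_i^t=r_i\ \text{ for all } i,\qquad \max_t\,(u^t+x^t)=\mathcal P(\mathcal G^{\rm CP}). \tag{5}$$

### A. Proof of Theorem 2(a)

For $y\in\mathbb R^T$, let $\pi^t(y)$ be the probability that $t$ maximizes $y^t+\xi^t$. Ties have probability zero, so $\pi$ is continuous and the periods may be relabeled freely. Player $i$'s expected charge is $a_i\cdot\pi(\mu+x)$.

We first compare the peak probabilities of two periods, using the standard reduction of Schur-concavity to two coordinates [8].

**Claim 2.1.** *Let $s\ne t$ and $\Delta=y^t-y^s\ge0$.*

1. *If $\Delta>0$ and $\pi^t(y)>0$, then $\pi^t(y)>\pi^s(y)$.*
2. *If $k\notin\{s,t\}$ and $\eta>0$, then $\pi^t(y-\eta e_k)-\pi^t(y)\ge\pi^s(y-\eta e_k)-\pi^s(y)\ge0$.*
3. *If $k\notin\{s,t\}$ and $0\le2\eta\le\Delta$, then $\pi^k(y-\eta e_t+\eta e_s)\ge\pi^k(y)$.*

*Proof.* Condition on $\xi^t+\xi^s$ and on the errors of all other periods. By Schur-concavity, $D=\xi^t-\xi^s$ has a conditional density $g$ that is even and nonincreasing on $[0,\infty)$.

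The total loads in $t$ and $s$ now have a fixed sum, and their difference is $Z=D+\Delta$. So there is a $\theta\ge0$, determined by that sum and the other loads, such that the peak is in $t$ when $Z>\theta$, in $s$ when $Z<-\theta$, and elsewhere when $|Z|<\theta$. We prove each statement conditionally and then integrate.

For part 1, the difference of the two probabilities is $\Pr[\theta-\Delta<D<\theta+\Delta]\ge0$. By the shape of $g$, it is positive whenever $\Delta>0$ and $\Pr[D>\theta-\Delta]>0$.

For part 2, lowering period $k$ replaces $\theta$ by some $\theta'\in[0,\theta]$. Periods $t$ and $s$ gain probability $\int_{\theta'}^{\theta}g(z-\Delta)\,dz$ and $\int_{\theta'}^{\theta}g(z+\Delta)\,dz$, respectively. The first integrand is at least the second.

For part 3, the transfer leaves $\theta$ and the other loads unchanged and replaces $\Delta$ by $\Delta-2\eta\ge0$. The probability $\Pr[|D+\Delta|<\theta]$ is nonincreasing in $\Delta\ge0$. ∎

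The next claim selects the two periods between which a Player will move load.

**Claim 2.2.** *Suppose some initial segment of $\alpha_1,\dots,\alpha_T$ has a larger average than the whole sequence. Then there are $t<t'$ such that*

1. *$\alpha_s\le\alpha_t$ for all $s<t$;*
2. *$\sum_{s=t+1}^{j}(\alpha_s-\alpha_t)\le0$ for all $j>t$;*
3. *$\alpha_{t'}=\min_{s>t}\alpha_s<\alpha_t$.*

*Proof.* Call $t<T$ *heavy* if $\alpha_t$ exceeds the average of the entries after it. Observe that if $\max_{s\le j}\alpha_s$ exceeds the average of the entries after $j$, then any index $s\le j$ attaining this maximum is heavy. The hypothesis therefore gives a heavy index. Let $t$ be a heavy index with the largest $\alpha_t$.

Part 1 follows from the observation with $j=t$. Part 3 holds for a minimizing $t'$ because $t$ is heavy, and so does part 2 for $j=T$. Suppose part 2 fails for some $j<T$. Then $\max_{s\le j}\alpha_s>\alpha_t$, while the entries after $j$ have average below $\alpha_t$. The observation gives a heavy index of larger value, a contradiction. ∎

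**Claim 2.3.** *Let $a$ be a Nash equilibrium and $y=\mu+x$. Then either $P(a;b)=\max_tb^t$ almost surely, or $y\prec\mu+\frac RT\mathbf 1$.*

*Proof.* Each Player consumes exactly $r_i$. Since the rates are uniform, moving load does not affect time-of-use costs.

*Case 1: some periods $t,s$ have $y^t>y^s$ and $\pi^t(y)=0$.* Put $\gamma=y^t-y^s$. The errors are exchangeable, so
$$\pi^s(y+\gamma e_s)=\pi^t(y+\gamma e_s)\le\pi^t(y)=0 .$$
Hence $\pi^s(y')=0$ whenever $\|y'-y\|_\infty\le\gamma/2$.

Let a Player multiply their load in every period other than $s$ by $1-\eta$ and move the difference to $s$. For small $\eta>0$, period $s$ is almost surely not the peak, before or after the change. By Claim 1.1, the new expected charge is at most $1-\eta$ times the old one. In equilibrium every expected charge must therefore be zero. Thus $x^{\hat t}=0$ and $P(a;b)=\max_tb^t$ almost surely.

*Case 2: $\pi^t(y)>0$ whenever $y^t>\min_sy^s$.* Fix Player $i$ and write $\alpha_s=a_i^s$. Relabel the periods so that $y^1\ge\dots\ge y^T$, listing tied periods in nondecreasing order of $\alpha$. We show that every initial segment of $\alpha$ has average at most $r_i/T$.

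Suppose not, and take $t<t'$ from Claim 2.2. Since $\alpha_{t'}<\alpha_t$, we have $\alpha_t>0$, and the ordering of ties forces $y^t>y^{t'}$. Let the Player move a small amount $\eta>0$ from $t$ to $t'$. Put $y''=y-\eta e_t$ and $y'=y''+\eta e_{t'}$, and define
$$\phi_s=\pi^s(y'')-\pi^s(y)\ge0\quad(s\ne t),\qquad \psi_s=\pi^s(y'')-\pi^s(y')\ge0\quad(s\ne t').$$
Because the peak probabilities sum to one, the expected charge changes by
$$-\eta\big(\pi^t(y')-\pi^{t'}(y')\big)+\sum_{s\ne t}\phi_s(\alpha_s-\alpha_t)+\sum_{s\ne t'}\psi_s(\alpha_{t'}-\alpha_s). \tag{6}$$
The first term is negative for small $\eta$, by Claim 2.1(1) and continuity. We split the remaining terms into three groups.

- *The $\phi$-terms with $s>t$.* Claim 2.1(2) gives $\phi_{t+1}\ge\dots\ge\phi_T\ge0$. By Claim 2.2(2) and summation by parts, these terms have a nonpositive sum.
- *The $\psi$-terms with $s\ge t$.* Each is nonpositive by Claim 2.2(3).
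- *Both terms with $s<t$.* Claim 2.1(3) gives $\phi_s-\psi_s=\pi^s(y')-\pi^s(y)\ge0$. Since $\alpha_s\le\alpha_t$,
$$\phi_s(\alpha_s-\alpha_t)+\psi_s(\alpha_{t'}-\alpha_s)\le\psi_s(\alpha_{t'}-\alpha_t)\le0.$$

So (6) is negative, contradicting equilibrium.

Every set $U=\{t: y^t\ge c\}$ is an initial segment in the ordering of every Player. Summing over the Players gives $x(U)\le|U|R/T$. Let $Y_k$ and $M_k$ be the sums of the $k$ largest entries of $y$ and of $\mu+\frac RT\mathbf 1$. We have shown that $Y_k\le M_k$ whenever $k=|U|$ for such a set, including $k=0$. Between consecutive such values, $Y_k$ is affine in $k$ and $M_k$ is concave, so the inequality holds for all $k$. Finally, $Y_T=M_T$. ∎

We now prove (2). In the first alternative of Claim 2.3, it follows from (1). In the second, we use the theorem of Marshall and Olkin [7]: if $\xi$ has a Schur-concave density and a measurable set $A$ has a Schur-concave indicator, then $\Pr[\xi\in A+v]$ is Schur-concave in $v$. Take $A=(-\infty,z]^T$. Since negating both vectors preserves majorization,
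$$\Pr\Big[\max_t(y^t+\xi^t)\le z\Big]\ge\Pr\Big[\max_t(\mu^t+\xi^t)+\frac RT\le z\Big],$$
which is (2).

Expected costs are continuous, so the limit profile in (5) is a Nash equilibrium. Applying (2) to it with $z=\bar u+R/T$ gives $P(a;b)\le z$ almost surely, and hence on all of $\operatorname{supp}(B)$. Thus $\mathcal P(\mathcal G^{\rm CP})\le\mathcal P(\mathcal G^{\rm AP})$. ∎

### B. Proofs of Theorem 2(b), Theorem 2(c), and Theorem 3

#### 1) Upper bounds

Take the limit profile $a$ of (5). Passing to a subsequence, assume that the distribution $\pi_{(n)}$ of $\hat t$ under $a_{(n)}$ converges to some $\pi$. Put $L=\max_t(\ell^t+x^t)$. If $\pi^t>0$, then for all large $n$, period $t$ is the peak under $a_{(n)}$ for some $b\in\operatorname{supp}(B)$. Therefore
$$\pi^t>0\ \Longrightarrow\ u^t+x^t\ge L. \tag{7}$$
Call period $s$ *slack* if $u^s+x^s<L$. By (7), a slack period has $\pi^s=0$. As in the deterministic argument of [1], we test the equilibrium by moving load into such a period. Here the load is taken from all other periods at once.

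**Claim 3.1.** *If $s$ is slack and $S_i=\{t\ne s: a_i^t>0\}$, then every Player $i$ satisfies*
$$\pi\cdot a_i\le\rho r_i\qquad\text{and}\qquad\pi(S_i)\le\rho|S_i|.$$

*Proof.* Let $\varphi(z)$ be $(1-\eta)z$ or $[z-\eta]_+$. Starting from $a_{(n)}$, let Player $i$ apply $\varphi$ in each period $t\ne s$ and move the removed load to $s$. For fixed small $\eta>0$ and large $n$, period $s$ is not the peak for any $b\in\operatorname{supp}(B)$, before or after the change.

By Claim 1.1, the charge falls by at least the amount removed from the original peak period. Each unit moved adds at most $\rho$ to the time-of-use cost. The net gain is at most $\varepsilon_n$, so in the limit
$$\sum_{t\ne s}(\pi^t-\rho)\big(a_i^t-\varphi(a_i^t)\big)\le0 .$$
The first choice of $\varphi$ gives the first inequality. The second choice, with $\eta$ smaller than every positive entry of $a_i$, gives the second. ∎

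**Claim 3.2.** *If no period is slack, then $\ell^t+x^t\le\frac1T\big(\ell^t+\sum_{s\ne t}u^s+R\big)$ for every $t$.*

*Proof.* Sum $\ell^t+x^t\le u^s+x^s$ over $s\ne t$, and add $\ell^t+x^t$ to both sides. ∎

These two claims prove (3). If no period is slack, adding $u^t-\ell^t$ to both sides in Claim 3.2 bounds each $u^t+x^t$ by the second term of the maximum. If some period is slack, then (7) and Claim 3.1 give
$$L-\bar u\le\pi\cdot x\le\rho R ,$$
so $\mathcal P(\mathcal G^{\rm CP})\le L+w\le\bar u+\rho R+w$. The last inequality in (3) follows from (1) and $\rho<1/T$. The sharpness statement in Theorem 2(b) follows from Theorem 3(b) and (4), with $u$ constant and $0<w\le R$.

**Claim 3.3.** *If $\rho<1/\lfloor T^2/4\rfloor$ and some period is slack, then some period $\tau$ has $\pi^\tau>0$ and $x^\tau=0$.*

*Proof.* Otherwise the sets $S_i$ cover the support of $\pi$. Take a minimal subcover, consisting of $k$ sets. Each contains a period that lies in none of the others, and none contains the slack period. So each has at most $T-k$ elements. Summing Claim 3.1 over the subcover gives
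$$1\le\rho\,k(T-k)\le\rho\lfloor T^2/4\rfloor<1,$$
a contradiction. ∎

To prove Theorem 3(a), we show that $\ell^t+x^t\le P^*(\beta_t)$ for every $t$. Without slack periods this follows from Claim 3.2. Otherwise take $\tau$ from Claim 3.3. For $t\ne\tau$, (7) gives $\ell^t+x^t\le u^\tau\le P^*(\beta_t)$. For $t=\tau$ we have $\ell^t+x^t=\ell^t\le P^*(\beta_t)$.

Together with $x^t\le R$, this yields $u^t+x^t\le F$ for all $t$. Finally, $F\le P^*(u)+w$ because $P^*$ is monotone. ∎

#### 2) Expected peaks

For Theorem 2(c), we sum one deviation inequality per Player, as in smoothness arguments [10]. The flat action has charge $r_i/T$ and, under uniform rates, the least possible time-of-use cost. Hence $\mathbb E\,a_i^{\hat t}\le r_i/T+\varepsilon$. Sum over $i$, and use (1) and $P(a;b)\le\max_tb^t+x^{\hat t}$. ∎

#### 3) Attaining the worst case

We prove Theorem 3(b), assuming first that $F>P^*(u)$. Let $t$ attain the maximum defining $F$, and put
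$$\beta=\beta_t,\qquad\Lambda=P^*(\beta),\qquad\gamma=F-\Lambda>0,\qquad C=\max\{1,2R/\gamma\}.$$
Give period $t$ a rate $p\in(0,1/T-\rho)$ and all other periods the rate $p+\rho$. Let $b=u$ with probability $\theta=\min\{1-2\rho,\rho/C\}$, and $b=\beta$ otherwise.

Since $\sum_s(\Lambda-\beta^s)\ge R$, we can choose $x$ with
$$0\le x\le\Lambda\mathbf 1-\beta,\qquad\sum_sx^s=R,\qquad x^t=\min\{R,\Lambda-\ell^t\}.$$
Then $u^t+x^t=F$. Let $m$ maximize $\beta^m$. Either $\Lambda=\beta^m$ and $x^m=0$, or $x=\Lambda\mathbf 1-\beta$. In both cases $\beta^m+x^m=\Lambda$ and $x^m=\min_sx^s$.

Set $a_i=(r_i/R)x$, and let Player 1 consume an additional $\nu\in(0,\gamma)$ in period $m$.

**Claim 3.4.** *The resulting profile is a $3\nu$-Nash equilibrium.*

*Proof.* The peak period is $m$ when $b=\beta$ and $t$ when $b=u$. So Player $i$'s expected cost is at most $K_i+2\nu$, where
$$K_i=\sum_sp^sa_i^s+(1-\theta)a_i^m+\theta a_i^t.$$
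Consider a deviation to $a_i+d$ with $\sum_sd^s=0$. Its time-of-use cost is $\sum_sp^sa_i^s-\rho d^t$. Let $\Lambda+h$ be the new peak when $b=\beta$. Then $h\ge0$, because $\Lambda=P^*(\beta)$. Put $D=\max\{h,|d^t|\}$.

When $b=\beta$, the new peak period $s$ has $d^s\ge h-\nu$. The charge is therefore at least $a_i^m+h-\nu$.

When $b=u$, period $t$ has load at least $\Lambda+\gamma+d^t$, and all other periods have load at most $\Lambda+h$. If $D<\gamma/2$, then $t$ remains the peak and the charge is at least $a_i^t-D$. If $D\ge\gamma/2$, then $a_i^t-CD\le0$. In either case the charge is at least $a_i^t-CD$.

The deviation thus costs at least
$$K_i-\nu+\big[(1-\theta)h-\rho d^t\big]-\theta CD .$$
We claim that the bracket is at least $\rho D$. For $d^t\le0$ this follows from $1-\theta\ge\rho$. If $d^t>0$, then $x^t<R$, so $\beta^t+x^t=\Lambda$ and $h\ge d^t$. The bracket is then at least $(1-\theta-\rho)h\ge\rho D$.

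Since $\theta C\le\rho$, every deviation costs at least $K_i-\nu$. ∎

Letting $\nu\to0$ gives $\mathcal P(\mathcal G^{\rm CP})\ge F$. If instead $F\le P^*(u)$, run the same construction with $\ell$ replaced by $u$ and with $\theta=0$, omitting the second scenario. It gives $3\nu$-Nash equilibria for the deterministic baseline $u$, and their peaks are at least $P^*(u)\ge F$. ∎

#### 4) Sharpness of the threshold

For Theorem 3(c), let $k=\lfloor T/2\rfloor$ and $K=k(T-k)=\lfloor T^2/4\rfloor$. Take an integer $n\ge3T$ and put $w=3T/n$. For $j\in[k]$, let
$$S_j=\{j\}\cup\{k+1,\dots,T-1\},\qquad |S_j|=T-k.$$
Define the market and profile as follows.

- Period $T$ has rate $p+\rho$, and the others have rate $p$, where $0<p<1/T-\rho$.
- There are $k$ equally likely scenarios. In scenario $j$, the baseline is $k-1$ in period $j$, $k-1-w$ in the other periods of $[k]$, and $0$ elsewhere.
- For each $j\in[k]$ there are $n$ Players of type $j$. Each requires $r=(T-k)/n$ and consumes $1/n$ in every period of $S_j$.

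In scenario $j$, the total load is $k$ on $S_j$ and at most $k-w$ elsewhere, so $\hat t=j$. Each Player's expected cost is $pr+1/(kn)=pr+r/K$.

Let a Player of type $j$ deviate to an action $\alpha$ with total $r$. Each load changes by at most $r<w/2$, so in every scenario $j'$ the peak stays in $S_{j'}$. In scenario $j$, the charge is $\max_{s\in S_j}\alpha^s\ge\alpha(S_j)/(T-k)$. In scenario $j'\ne j$, the peak period has gained at least as much load as period $j'$, so the charge is at least $\alpha^{j'}$. Since $\rho\ge1/K$, the expected cost is at least
$$pr+\frac{\alpha(S_j)}{K}+\frac1k\sum_{j'\in[k]\setminus\{j\}}\alpha^{j'}+\rho\,\alpha^T\ \ge\ pr+\frac rK .$$

The profile is therefore a Nash equilibrium with peak $k$. Neither $u$ nor $R=K$ depends on $n$, and $P^*(u)=k-k/T$. The excess is $k/T=R/(T\lceil T/2\rceil)$, while $w\to0$ as $n\to\infty$. ∎

### C. Proofs of Proposition 1, Example 2, and Proposition 4

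#### 1) Proposition 1

Let $f$ be the density of $\xi$, and define $\pi$ from $\xi$ as in Appendix A. Each $\pi^t(y)$ is the integral of $f(\cdot-y)$ over a fixed cone, so it is twice continuously differentiable. By symmetry and the identity $\pi(y+c\mathbf 1)=\pi(y)$, the Jacobian of $\pi$ at $0$ has the form $\kappa(I-\mathbf 1\mathbf 1^\top/T)$.

Its diagonal entries equal $\int_{\mathbb R^{T-1}}f(\max_sv^s,v)\,dv$. This is positive, because $f$ is continuous and, by Schur-concavity, positive at some multiple of $\mathbf 1$. Thus $\kappa>0$.

Restrict each Player to the simplex $\sum_ta_i^t=r_i$. The expected charge is $a_i\cdot\pi((\mu+x)/\sigma)$. Its second derivative in $a_i$ along any unit vector with zero sum is $2\kappa/\sigma+O(\sigma^{-2})$, uniformly over profiles and directions. For large $\sigma$, each cost is therefore convex in the Player's own action.

A game with compact convex action sets and continuous costs that are convex in each Player's own action has a Nash equilibrium [11, Thm. 1]. By the remark after Claim 1.1, it is also an equilibrium of the unrestricted game. ∎

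#### 2) Example 2

Call the two groups of periods after period 1 *middle* and *low*, and say that a period *spikes* if its error is $3000$. Let $Q=0.99^{200}\in(0.133,0.134)$ and $q=0.01+Q$.

Consider an action $\alpha$ with total consumption below $1500$. This covers all $\varepsilon$-optimal actions for small $\varepsilon$. Let $M$ be its load in middle periods. Suppose that $m$ low periods carry more than $\alpha^1+5$, with total excess $X$ above that level. The requirement gives $150\alpha^1+M+X\ge600$.

If period 1 spikes, it is the peak. Otherwise, if some middle period spikes, the peak is the most loaded spiking middle period. In the remaining case, which has probability $Q$, the peak is period 1 unless one of the $m$ low periods spikes, and then it is the most loaded of those that do.

By symmetry, given that some period in a group spikes, the most loaded spiking period carries at least the group's average load in expectation. Also $1-0.99^m\ge m/(m+100)$. The expected charge is therefore at least
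$$q\alpha^1+\frac{0.99-Q}{199}M+Q\,\frac{5m+X}{m+100}\ \ge\ q\alpha^1+\frac{M}{1000}+Q\min\Big\{5,\frac X{100}\Big\}.$$

Placing $4$ units in period 1 and $9$ in each low period has expected charge $4q$. Now suppose $\alpha^1\le3.9$. If $X\ge500$, the charge is at least $5Q>4q+0.09$. Otherwise it is at least
$$q\alpha^1+\frac{M+X}{1000}\ge4q+(0.15-q)(4-\alpha^1)>4q+0.0006 .$$
So for small $\varepsilon$, every $\varepsilon$-optimal action has $\alpha^1>3.9>R/T$. Such actions exist, and they are equilibria because $N=1$. Since $u^1=\bar u$, we get $\mathcal P(\mathcal G^{\rm CP})\ge\bar u+3.9>\mathcal P(\mathcal G^{\rm AP})$. ∎

#### 3) Proposition 4

For (a), take Example 1 with $N=1$ and $r_1=G=1$. The worst-case peak is $\mu^1+\sigma+(1-v_1)/2$, and CP gives $v_1=1/2$. As $\sigma\to\infty$, the expected demand cost under PP converges uniformly on $v_1\in[-1,1]$ to
$$\frac12\Big(\frac{1-v_1}2\Big)^\delta+\frac12\Big(\frac{1+v_1}2\Big)^\delta .$$
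For $\delta>1$, this function has the unique minimizer $v_1=0$. Hence, for large $\sigma$ and small $\varepsilon$, every $\varepsilon$-optimal action under PP has $v_1<1/4$. This gives a strictly larger equilibrium peak.

For (b), fix $\gamma>0$ and let $\kappa=\min_t\Pr[b^t>u^t-\gamma]>0$. For $a\in\mathcal A^{\rm PP}(\varepsilon)$, comparison with the flat action gives $\mathbb E(a_i^{\hat t})^\delta\le(r_i/T)^\delta+\varepsilon$.

Suppose $P(a;u)>\bar u+R/T+2\gamma$. Then with probability at least $\kappa$ the peak exceeds $\bar u+R/T+\gamma$, and on that event $x^{\hat t}>R/T+\gamma$. Minkowski's inequality yields
$$\kappa^{1/\delta}\Big(\frac RT+\gamma\Big)\le\sum_i\big((r_i/T)^\delta+\varepsilon\big)^{1/\delta}.$$
For all large $\delta$ the left side exceeds $R/T$, while for fixed $\delta$ the right side tends to $R/T$ as $\varepsilon\to0$. Hence $\mathcal P(\mathcal G^{\rm PP})\le\mathcal P(\mathcal G^{\rm AP})+2\gamma$ for all large $\delta$. Since $\gamma$ was arbitrary, (b) follows. ∎
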